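\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}

\def\X{\mathbf{X}} \def\Xh{\hat{\mathbf{X}}} \def\Xb{\bar{\mathbf{X}}}
\def\lam{\widetilde{\bm{\lambda}}} \def\gf{\nabla\mathbf{f}}
\def\mB{\mathbf{B}} \def\mH{\mathbf{H}} \def\mI{\mathbf{I}}
\def\mJ{\mathbf{J}} \def\mK{\mathbf{K}} \def\mQ{\mathbf{Q}}
\def\ve{\mathbf{e}} \def\vh{\mathbf{h}} \def\vp{\mathbf{p}}
\def\vq{\mathbf{q}} \def\vs{\mathbf{s}} \def\vu{\mathbf{u}}
\def\vv{\mathbf{v}} \def\vw{\mathbf{w}} \def\vx{\mathbf{x}}
\def\vy{\mathbf{y}} \def\vz{\mathbf{z}}
\def\wa{\mathtt{a}} \def\E{\mathbb{E}}
\def\rone{\tilde{\rho}_1} \def\rtwo{\tilde{\rho}_2}
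\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\title{A Short Convergence Proof for the Two-timescale Compressed Primal-dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the $\mathcal{O}(1/T)$ convergence theorem of Liu, Yau and Wai for their two-timescale compressed primal-dual (TiCoPD) algorithm. We keep their Lyapunov function and their whole range of step sizes, and obtain smaller constants. The proof writes the iteration as a linear system with two inputs and applies one polarization identity twice. The original statement needs one correction: a two-agent example shows that its free Lyapunov weight cannot be arbitrarily large. We supply a bound on this weight which excludes no step size. With a different tuning, the same proof reduces the dependence on the compression parameter $\delta$ from $\delta^{-3}$ to $\delta^{-1}$.
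\end{abstract}

\section{Introduction}
Suppose that $n\ge2$ agents communicate along the edges $E$ of a connected undirected graph, and that agent $i$ holds a smooth, possibly non-convex function $f_i:\mathbb{R}^d\to\mathbb{R}$. Their goal is to find a stationary point of
\begin{equation}\label{eq:problem}
\min_{\X_1,\dots,\X_n\in\mathbb{R}^d}\ \frac1n\sum_{i=1}^n f_i(\X_i)\quad\text{s.t.}\quad \X_i=\X_j,\ \ (i,j)\in E .
\end{equation}

When $d$ is large, a common way to save bandwidth is to keep a public copy of each local variable and to transmit only compressed corrections to it \cite{choco}. For non-convex problems, compression has been combined with gradient tracking \cite{beer}, with primal-dual updates \cite{yi,cpsgd,wang}, and with exact diffusion \cite{cedef}. Liu, Yau and Wai \cite{ticopd} derived the TiCoPD algorithm by majorization-minimization. Their main theorem gives an $\mathcal{O}(1/T)$ rate with constant step sizes and arbitrary heterogeneity among the $f_i$. A sequel \cite{journal} treats a variant with stochastic gradients and unreliable networks.

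The analyses of these primal-dual methods are long. They use a Lyapunov function with five parts: the objective gap, the consensus error, a dual error, a primal-dual cross term, and the compression error. The usual route, seen for instance in \cite[Lemma~4]{cpsgd}, derives a separate recursion for each part and then balances the coefficients of the five coupled inequalities. The proofs for TiCoPD are deferred to the appendices of \cite{ticopd,journal}. We use nothing from those appendices and make no line-by-line comparison with them.

This paper proves the theorem of \cite{ticopd} without the five coupled recursions. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We treat the consensus, dual and cross terms as one quadratic form and expand it once. After polarization, completing a square removes the dual error. What remains is a negative multiple of the squared step, which pays directly for the compression error.
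\item We obtain both bounds of \cite[Theorem~IV.4]{ticopd}, with the constants $16$ and $4$ replaced by $2$. We also show that the weight $\wa$, which is unrestricted there, must be bounded. Our bound on $\wa$ retains every step size allowed in \cite{ticopd}.
\item We show that TiCoPD admits a primal step size of order $\delta$, compared with $\delta^3$ in \cite{ticopd} and $\delta^2$ in \cite{journal}. Improving this dependence was posed as a future direction in \cite{ticopd}.
\end{itemize}
Several ingredients are borrowed. The Lyapunov function is that of \cite{ticopd}, and has predecessors in \cite{yi,cpsgd}. The descent inequality that retains the squared step appears in \cite{page}, and EF21 \cite{ef21} uses that term to absorb compression errors. Writing the disagreement as a perturbed linear system follows \cite{suda}, and our lemma is a dissipation inequality in the sense of \cite{willems}. The simplification comes from noticing that the cross term lets the EF21 argument work for the disagreement as well as for the network average.

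\section{Problem Statement}
This section fixes the notation for \eqref{eq:problem}. Stack the local variables into $\X\in\mathbb{R}^{nd}$ and the gradients $\nabla f_i(\X_i)$ into $\gf(\X)$. Put $f=\frac1n\sum_i f_i$ and $\Xb=\frac1n\sum_i\X_i$. With $\mathbf{A}\in\{0,\pm1\}^{|E|\times n}$ the incidence matrix of the graph, define
\[
\mB=\mathbf{A}^\top\mathbf{A}\otimes\mI_d,\qquad M=\|\mB\|_2,\qquad \mQ=\mB^\dagger,\qquad
\mJ=\tfrac1n\mathbf{1}\mathbf{1}^\top\otimes\mI_d,\qquad \mK=\mI-\mJ .
\]
The matrices $\mJ$ and $\mK$ are complementary orthogonal projections, and $\mB\mJ=\mathbf{0}$, $\mB\mQ=\mQ\mB=\mK$. Every row of $\mathbf{A}$ has squared norm $2$, so $M\ge2$. We write $\|\vz\|_{\mathbf{P}}^2=\vz^\top\mathbf{P}\vz$.

\section{The TiCoPD Algorithm}
We recall the algorithm and then rewrite it in the form used by the proof.

\vspace{.1cm}
\noindent{\bf Two-timescale Updates.} Given $\alpha,\theta,\eta>0$ and $\beta=1-\alpha\theta M$, TiCoPD performs, for $t\ge0$,
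\begin{equation}\label{eq:alg}
\begin{aligned}
\X^{t+1}&=\beta\X^t+(1-\beta)\Xh^t-\alpha\big(\gf(\X^t)+\lam^t+\theta\mB\Xh^t\big),\\
\lam^{t+1}&=\lam^t+\eta\mB\Xh^t,\\
\Xh_i^{t+1}&=\Xh_i^t+\hat Q\big(\X_i^{t+1}-\Xh_i^t;\xi_i^{t+1}\big),\qquad i=1,\dots,n.
\end{aligned}
\end{equation}
Here $\hat Q$ is a compressor, and its random seeds $\xi_i^{t+1}$ are independent of the past. The value of $\beta$ results from eliminating $\widetilde\alpha$ in the relations $\alpha^{-1}=\widetilde\alpha^{-1}+\theta M$, $\beta=\alpha/\widetilde\alpha$ of \cite{ticopd}. As there, $\lam^0=(\mathbf{A}\otimes\mI_d)^\top\bm{\lambda}^0$ for an edge multiplier $\bm{\lambda}^0$, so that $\mJ\lam^t=\mathbf{0}$ for all $t$. The initial state is otherwise an arbitrary fixed point of the state space.

\vspace{.1cm}
\noindent{\bf Linear System Form.} Let $\vv^t=\alpha(\lam^t+\gf(\mJ\X^t))$ and $\mH=\alpha\theta\mB$. For a given $t$, abbreviate the disagreement, the compression error and the step by
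\[
\vx=\mK\X^t,\qquad \ve=\Xh^t-\X^t,\qquad \vs=\X^{t+1}-\X^t .
\]
We collect the compression error and the gradient differences into two inputs,
\begin{equation}\label{eq:inputs}
\begin{aligned}
\vp&=\big((1-\beta)\mI-\mH\big)\ve-\alpha\big(\gf(\X^t)-\gf(\mJ\X^t)\big),\\
\vh&=\mK\ve+\eta^{-1}\mQ\big(\gf(\mJ\X^{t+1})-\gf(\mJ\X^t)\big).
\end{aligned}
\end{equation}
Substituting $\Xh^t=\X^t+\ve$ into the first two lines of \eqref{eq:alg} gives the exact relations
\begin{equation}\label{eq:linear}
\vs=-\vv^t-\mH\vx+\vp,\qquad \mK(\vv^{t+1}-\vv^t)=\tfrac{\eta}{\theta}\mH(\vx+\vh).
\end{equation}

\begin{remark}
The proof uses $\beta$ only through the bound $\|(1-\beta)\mI-\mH\|_2\le\alpha\theta M$, which holds for all $\beta\in[1-\alpha\theta M,1]$. It therefore also covers the update with $\beta=1$ used in \cite{journal}, in the case of exact gradients and a static, noiseless network.
\end{remark}

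\section{Convergence Analysis}
This section states the theorem and discusses its consequences. The assumptions are those of \cite{ticopd}.

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star=\inf f>-\infty$.
\end{assumption}
\noindent The finiteness of $f^\star$ is implicit in \cite{ticopd}, where $f^\star$ enters the Lyapunov function.

\begin{assumption}\label{as:graph}
The numbers $\rone\ge\rtwo>0$ satisfy $\rtwo\mK\preceq\mB\preceq\rone\mK$.
\end{assumption}
\noindent Such numbers exist by connectivity, and $\rtwo\le M\le\rone$.

\begin{assumption}\label{as:comp}
For some $\delta\in(0,1]$ and all $\vz\in\mathbb{R}^d$, we have $\E\|\hat Q(\vz;\xi)-\vz\|^2\le(1-\delta)^2\|\vz\|^2$.
\end{assumption}

For a dual step size $\eta>0$ and a weight $\wa>0$, the constants of \cite{ticopd} are
\begin{gather*}
\tilde\delta=\max\Big\{\frac{(1-\delta)^2(1-\frac\delta2)^2}{(1-\frac\delta2)^2-(1-\delta)^2},1\Big\},\qquad
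\delta_2=\max\Big\{\frac{16\eta}{\delta},1\Big\},\qquad
\delta_1=12\max\Big\{2,\frac{2}{\rtwo\eta},\delta_2\tilde\delta\Big\},\\
\theta_{lb}=\max\Big\{\frac{4L^2}{n\rtwo\wa},\ \frac{2}{\rtwo}\Big(1+2L+\frac{8\eta\rone^2}{\rtwo}+\delta_1\Big(\frac32+3L^2+\eta\rone+\frac{\rone^2}{2}\Big)\Big)\Big\},\\
\alpha_{ub}=\frac{\max\{16\eta,\delta\}}{320\theta^2}\min\Big\{\frac1{M^2},\frac{n\wa}{M^2},\frac1{\rone^2}\Big\}.
\end{gather*}
With $c=\frac{\delta_1}{2}(\theta+\eta)-\theta-\delta_2\theta$, the Lyapunov function of \cite{ticopd} can be written as
\begin{equation}\label{eq:F}
\begin{aligned}
F_t&=f(\Xb^t)-f^\star+\wa V(\mK\X^t,\mK\vv^t)+\wa\delta_2\|\Xh^t-\X^t\|^2,\\
V(\vx,\vu)&=\|\vx\|^2+\delta_1\ip{\vx}{\vu}+\tfrac{1}{\alpha\eta}\|\vu\|_{\mQ}^2+\tfrac{c}{\eta}\|\vu\|^2 .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:comp} hold, and let $\eta,\wa>0$, $\theta\ge\theta_{lb}$ and $0<\alpha\le\alpha_{ub}$. Then $F_t\ge0$ for all $t$. Suppose also that
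\begin{equation}\label{eq:cap}
\alpha n\wa\,\delta_1(1+L^2)\le2,
\end{equation}
which is automatic when $\wa\le10^4/n$. Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\Big[\|\nabla f(\Xb^t)\|^2+\theta\rtwo\wa\,\|\X^t\|_{\mK}^2\Big]\le\frac{\E[F_0]-\E[F_T]}{\alpha T/2}.
\end{equation}
\end{theorem}
\noindent The complete proof is in the Appendix. Dropping either term on the left of \eqref{eq:main} yields the two bounds of \cite[Theorem~IV.4]{ticopd},
\begin{equation}\label{eq:orig}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\Xb^t)\|^2\le\frac{\E[F_0]-\E[F_T]}{\alpha T/16},\qquad
\frac1T\sum_{t=0}^{T-1}\E\|\X^t\|_{\mK}^2\le\frac{\E[F_0]-\E[F_T]}{\alpha\theta\rtwo\wa T/4}.
\end{equation}

Condition \eqref{eq:cap} does not appear in \cite{ticopd}. Section~\ref{sec:example} shows that both bounds in \eqref{eq:orig} are false without a condition of this kind; the sequel \cite[Theorem~IV.5]{journal} also bounds $\alpha n\wa$. The condition excludes no run of the algorithm. Indeed, $\wa$ does not occur in \eqref{eq:alg}, and $\theta_{lb},\alpha_{ub}$ are constant on $\wa\ge1/n$, because the second entry of $\theta_{lb}$ exceeds $4L^2/\rtwo$. Step sizes that are admissible for $\wa$ are thus admissible for $\min\{\wa,1/n\}$, where \eqref{eq:cap} is automatic. Since $F_0$ is non-decreasing in $\wa$ (Lemma~\ref{lem} gives $V\ge0$), the rate $\frac1T\sum_{t<T}\E\|\nabla f(\Xb^t)\|^2\le2F_0/(\alpha T)$ holds for every $\wa>0$, even without \eqref{eq:cap}.

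We next consider the effect of compression. Put $\mu=\min\{1,n\wa\}$. Given \eqref{eq:cap}, the proofs of $F_t\ge0$ and of \eqref{eq:main} use $\theta_{lb}$ and $\alpha_{ub}$ only through the weaker conditions
\begin{equation}\label{eq:weak}
2\delta_1\eta\le\theta,\qquad 4L^2\le\mu\theta\rtwo,\qquad 80\,\delta_1\alpha\theta M\le1,\qquad 5\alpha\theta^2M^2\le\mu\delta\delta_2 .
\end{equation}
These allow $\theta$ to stay bounded as $\delta\to0$.

\begin{corollary}\label{cor}
Under Assumptions \ref{as:smooth}--\ref{as:comp}, take $\eta=\delta$, $\theta=\max\{384,\,48/\rtwo,\,4L^2/\rtwo\}$, $\alpha=\delta/(20\theta^2M^2)$ and $\wa=1/n$. Then the left side of \eqref{eq:main} is at most $40\theta^2M^2F_0/(\delta T)$, and $F_0$ is bounded independently of $\delta$.
\end{corollary}
\noindent The order $1/(\delta T)$ is already known for other compressed methods; see, e.g., \cite[Remark~3]{cedef}.

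\section{A Two-agent Example}\label{sec:example}
We show that $\wa$ cannot be left unrestricted. Take two agents joined by an edge, with $d=1$, $f_1(x)=f_2(x)=x^2/2$ and $\hat Q(x)=x/2$. Then $L=1$, $\delta=\frac12$ and $M=\rone=\rtwo=2$. Let $\eta=\frac12$, so that $\delta_2=16$ and $\delta_1=192$. Fix $\theta,\alpha$ admissible for $\wa=\frac12$. As noted above, they are admissible for all $\wa\ge\frac12$.

Starting from $\X^0=\Xh^0=\mathbf{1}$ and $\lam^0=\mathbf{0}$, one step gives $\X^1=(1-\alpha)\mathbf{1}$, $\Xh^1=(1-\frac\alpha2)\mathbf{1}$ and $\lam^1=\mathbf{0}$. The term $V$ vanishes at both times, so
\[
F_0-F_1=\alpha-\tfrac12\alpha^2-8\wa\alpha^2 .
\]
This is negative when $\alpha\wa\ge1/8$, and then both bounds in \eqref{eq:orig} fail at $T=1$. In this example \eqref{eq:cap} reads $\alpha\wa\le1/384$, so it is sharp here up to a factor of $48$.

\section{Conclusions}
This paper has reduced the convergence theorem for TiCoPD to one inequality for a linear system, together with the descent and compression estimates familiar from EF21. The argument keeps the original Lyapunov function and step sizes, identifies the missing bound on the free weight, and gives a rate of order $1/(\delta T)$ after retuning. We have not optimized the dependence on the graph, and we have not treated the stochastic setting of \cite{journal}.

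\appendix[Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}]
Besides Young's inequality $\|\vy+\vz\|^2\le(1+\epsilon)\|\vy\|^2+(1+\epsilon^{-1})\|\vz\|^2$, our main tool is the polarization identity
\begin{equation}\label{eq:polar}
2\ip{\vy}{\vz}=\|\vy+\vz\|^2-\|\vy\|^2-\|\vz\|^2 .
\end{equation}

\noindent{\bf The Constants.} The definitions of $\delta_1$ and $\delta_2$ give
\begin{equation}\label{eq:facts}
\delta_1\ge\max\{24,12\delta_2\},\qquad \delta_1\eta\rtwo\ge24,\qquad \delta_2\frac{(1-\delta)^2}{\delta}\le\frac{\delta_1}{10},\qquad \frac{5}{\delta_1}\le\delta\delta_2 .
\end{equation}
The first two are immediate. The denominator in $\tilde\delta$ equals $\delta(1-\frac{3\delta}4)$, and $9(1-\frac\delta2)^2-8(1-\frac{3\delta}4)=(1-\frac{3\delta}2)^2\ge0$. Hence $\tilde\delta\ge\frac89(1-\delta)^2/\delta$, which gives the third. The fourth follows from $\delta_2\ge1$ and $\frac1\delta\le\frac{(1-\delta)^2}{\delta}+2\le\frac{\delta_1}{10}+\frac{\delta_1}{12}$.

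Next we check \eqref{eq:weak}. Since $\delta\delta_2=\max\{16\eta,\delta\}$, the hypotheses $\theta\ge\theta_{lb}$ and $\alpha\le\alpha_{ub}$ imply
\[
\theta\rtwo\ge\frac{4L^2}{n\wa},\qquad \theta M\ge\theta\rtwo\ge\delta_1(3+6L^2+2\eta\rone),\qquad 320\,\alpha\theta^2M^2\le\mu\delta\delta_2 .
\]
The first, second and fourth conditions in \eqref{eq:weak} can be read off. As $\rone\ge M\ge2$, we also have $4\theta M\ge\delta_1(12+16\eta)\ge\delta_1\delta\delta_2$, so $80\delta_1\alpha\theta M\le\delta_1\delta\delta_2/(4\theta M)\le1$. Finally, $\theta M\ge72(1+L^2)$ gives $\alpha\delta_1(1+L^2)\le1/5760$, so \eqref{eq:cap} holds whenever $n\wa\le10^4$.

From here on we use only \eqref{eq:cap}, \eqref{eq:weak} and \eqref{eq:facts}. The last two give $\theta\rtwo\ge\max\{48,4L^2\}\ge L$, and therefore
\begin{equation}\label{eq:H}
48\alpha\mK\preceq\alpha\theta\rtwo\mK\preceq\mH\preceq\frac{\mK}{80\delta_1},\qquad
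\delta_1\le\frac1{4\alpha},\qquad \alpha L\le\frac12,\qquad 0\le c\le\frac{\delta_1\theta}{2}.
\end{equation}

\vspace{.1cm}
\noindent{\bf The Linear System.} The following lemma involves neither the objective nor the compressor.

\begin{lemma}\label{lem}
Let $\vx,\vu,\vq,\vh$ be any vectors in the range of $\mK$. Then
\begin{equation}\label{eq:sandwich}
0\le V(\vx,\vu)\le2\|\vx\|^2+\tfrac{2}{\alpha\eta}\|\vu\|_{\mQ}^2 .
\end{equation}
If $\Delta\vx=-\vu-\mH\vx+\vq$ and $\Delta\vu=\frac\eta\theta\mH(\vx+\vh)$, then $\Delta V=V(\vx+\Delta\vx,\vu+\Delta\vu)-V(\vx,\vu)$ satisfies
\begin{equation}\label{eq:diss}
\Delta V\le-\tfrac34\|\vx\|_{\mH}^2-\tfrac{\delta_1}{3}\|\Delta\vx\|^2+\tfrac1{2\alpha}\|\vq\|^2+\tfrac{3}{\delta_1}\|\vh\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:sandwich} follow from $c\ge0$, from $\delta_1|\ip{\vx}{\vu}|\le\|\vx\|^2+\frac{\delta_1^2}{4}\|\vu\|^2$, and from
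\[
\Big(\frac{\delta_1^2}{4}+\frac c\eta\Big)\|\vu\|^2\le\frac{\delta_1\theta}{\eta}\|\vu\|^2\le\frac{\delta_1\theta M}{\eta}\|\vu\|_{\mQ}^2\le\frac{1}{\alpha\eta}\|\vu\|_{\mQ}^2 .
\]
For \eqref{eq:diss}, put $\vy=\vx+\vh$, $\vw=\vu+\Delta\vx=\vq-\mH\vx$ and $\vz=\vh+\frac c\theta\mH\vy$. Since $\mQ\Delta\vu=\alpha\eta\vy$, expanding the quadratic form $V$ gives
\[
\Delta V=2\ip{\vx}{\vw}+\delta_1\ip{\vu}{\Delta\vx}+2\ip{\vu}{\vz}+\tfrac{\delta_1\eta}{\theta}\ip{\vx}{\mH\vy}+V(\Delta\vx,\Delta\vu).
\]
We remove $\vu$ by applying \eqref{eq:polar} and then $2\ip{\vu}{\vz}-\frac{\delta_1}2\|\vu\|^2\le\frac2{\delta_1}\|\vz\|^2$:
\[
\delta_1\ip{\vu}{\Delta\vx}+2\ip{\vu}{\vz}\le\tfrac{\delta_1}{2}\|\vw\|^2-\tfrac{\delta_1}{2}\|\Delta\vx\|^2+\tfrac{2}{\delta_1}\|\vz\|^2 .
\]
By \eqref{eq:sandwich}, $V(\Delta\vx,\Delta\vu)\le2\|\Delta\vx\|^2+\frac{2\eta}{\theta}\|\vy\|_{\mH}^2$. As $2\delta_1\eta\le\theta$ and $\delta_1\ge24$, we obtain
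\[
\Delta V+\tfrac{\delta_1}{3}\|\Delta\vx\|^2\le
\Big[2\ip{\vx}{\vw}+\tfrac{\delta_1}{2}\|\vw\|^2\Big]
+\Big[\tfrac{2}{\delta_1}\|\vz\|^2+\tfrac12\|\vx\|_{\mH}\|\vy\|_{\mH}+\tfrac1{24}\|\vy\|_{\mH}^2\Big].
\]
We bound the brackets with \eqref{eq:H}, which in particular gives $\delta_1\mH^2\preceq\frac1{80}\mH$. The first bracket is at most
\[
-2\|\vx\|_{\mH}^2+4\alpha\|\vx\|^2+\tfrac1{4\alpha}\|\vq\|^2+\delta_1\|\mH\vx\|^2+\delta_1\|\vq\|^2\le-\tfrac74\|\vx\|_{\mH}^2+\tfrac1{2\alpha}\|\vq\|^2 .
\]
Young's inequality with $\epsilon=\frac14$ gives $\frac2{\delta_1}\|\vz\|^2\le\frac5{2\delta_1}\|\vh\|^2+\frac1{32}\|\vy\|_{\mH}^2$. Since $\frac1{32}+\frac14+\frac1{24}\le\frac13$ and $\|\vy\|_{\mH}^2\le2\|\vx\|_{\mH}^2+\frac1{40\delta_1}\|\vh\|^2$, the second bracket is at most
\[
\tfrac5{2\delta_1}\|\vh\|^2+\tfrac14\|\vx\|_{\mH}^2+\tfrac13\|\vy\|_{\mH}^2\le\|\vx\|_{\mH}^2+\tfrac3{\delta_1}\|\vh\|^2 .
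\]
Adding the two bounds proves \eqref{eq:diss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:sandwich}, $F_t\ge0$. Fix $t$, and let $\E_t$ denote expectation conditional on the iterates up to time $t$. These iterates determine every vector in \eqref{eq:linear}. We bound the change in each of the three terms of $F_t$.

\emph{Average.} We have $\mJ\vv^t=\alpha\mathbf{1}\otimes\nabla f(\Xb^t)$, and \eqref{eq:linear} gives $\mJ\vv^t+\mJ\vs=\mJ\vp$. By the $L$-smoothness of $f$, identity \eqref{eq:polar} and $\alpha L\le\frac12$,
\begin{equation}\label{eq:one}
\begin{aligned}
f(\Xb^{t+1})-f(\Xb^t)&\le\tfrac1{\alpha n}\ip{\mJ\vv^t}{\mJ\vs}+\tfrac{L}{2n}\|\mJ\vs\|^2\\
&\le-\tfrac\alpha2\|\nabla f(\Xb^t)\|^2-\tfrac1{4\alpha n}\|\mJ\vs\|^2+\tfrac1{2\alpha n}\|\mJ\vp\|^2 .
\end{aligned}
\end{equation}

\emph{Disagreement.} By \eqref{eq:linear}, Lemma~\ref{lem} applies with $\vu=\mK\vv^t$, $\vq=\mK\vp$ and $\Delta\vx=\mK\vs$. Thus
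\begin{equation}\label{eq:two}
V(\mK\X^{t+1},\mK\vv^{t+1})-V(\mK\X^t,\mK\vv^t)\le-\tfrac34\|\vx\|_{\mH}^2-\tfrac{\delta_1}{3}\|\mK\vs\|^2+\tfrac1{2\alpha}\|\mK\vp\|^2+\tfrac3{\delta_1}\|\vh\|^2 .
\end{equation}

\emph{Compression.} The vector being compressed is $\vs-\ve$. By Assumption~\ref{as:comp} and the convexity of $\|\cdot\|^2$,
\[
\E_t\|\Xh^{t+1}-\X^{t+1}\|^2\le\big\|(1-\delta)(-\ve)+\delta\cdot\tfrac{1-\delta}{\delta}\vs\big\|^2\le(1-\delta)\|\ve\|^2+\tfrac{(1-\delta)^2}{\delta}\|\vs\|^2 .
\]
With \eqref{eq:facts}, this gives
\begin{equation}\label{eq:three}
\delta_2\big(\E_t\|\Xh^{t+1}-\X^{t+1}\|^2-\|\ve\|^2\big)\le-\delta\delta_2\|\ve\|^2+\tfrac{\delta_1}{10}\big(\|\mJ\vs\|^2+\|\mK\vs\|^2\big).
\end{equation}

\emph{Summation.} Divide \eqref{eq:one} by $\wa$ and add \eqref{eq:two} and \eqref{eq:three}. The two terms containing $\vp$ total at most $\|\vp\|^2/(2\alpha\mu)$. From \eqref{eq:inputs}, Assumption~\ref{as:smooth} and $\|\mQ\|_2/\eta\le1/(\eta\rtwo)\le\delta_1/24$,
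\[
\|\vp\|\le\alpha L\|\vx\|+\alpha\theta M\|\ve\|,\qquad \|\vh\|\le\|\ve\|+\tfrac{\delta_1L}{24}\|\mJ\vs\| .
\]
Square these using Young's inequality with $\epsilon=1$ and $\epsilon=\frac13$, respectively. By \eqref{eq:weak} and \eqref{eq:facts},
\[
\tfrac1{2\alpha\mu}\|\vp\|^2\le\tfrac14\|\vx\|_{\mH}^2+\tfrac15\delta\delta_2\|\ve\|^2,\qquad
\tfrac3{\delta_1}\|\vh\|^2\le\tfrac45\delta\delta_2\|\ve\|^2+\tfrac{\delta_1L^2}{48}\|\mJ\vs\|^2 .
\]
In the sum, the terms in $\|\ve\|^2$ now cancel. The coefficient of $\|\mK\vs\|^2$ is $\frac{\delta_1}{10}-\frac{\delta_1}{3}<0$. The coefficient of $\|\mJ\vs\|^2$ is $\frac{\delta_1}{10}+\frac{\delta_1L^2}{48}-\frac1{4\alpha n\wa}$, which is non-positive by \eqref{eq:cap}. Multiplying back by $\wa$ leaves
\[
\E_t[F_{t+1}]-F_t\le-\tfrac\alpha2\|\nabla f(\Xb^t)\|^2-\tfrac{\wa}{2}\|\vx\|_{\mH}^2
\le-\tfrac\alpha2\Big(\|\nabla f(\Xb^t)\|^2+\theta\rtwo\wa\|\X^t\|_{\mK}^2\Big).
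\]
In particular $0\le\E[F_t]\le F_0<\infty$ for all $t$. Taking expectations and summing over $t<T$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\mu=1$ and $\delta_2=16$. From $(1-\frac\delta2)^2\le1-\frac{3\delta}4$ we get $\tilde\delta\le1/\delta$, so $2\delta_1\eta\le\max\{384,48/\rtwo\}\le\theta$. Hence $80\delta_1\alpha\theta M=4\delta_1\delta/(\theta M)\le2/M\le1$. The other two conditions in \eqref{eq:weak} are immediate. Also $1+L^2\le\theta\rtwo\le\theta M$, so $\alpha\delta_1(1+L^2)\le\frac1{80}$ and \eqref{eq:cap} holds. The preceding proof therefore gives \eqref{eq:main} and $F_T\ge0$. Finally, by \eqref{eq:sandwich},
\[
F_0\le f(\Xb^0)-f^\star+\frac1n\Big(2\|\X^0\|_{\mK}^2+\frac{\|\lam^0+\gf(\mJ\X^0)\|_{\mQ}^2}{10\theta^2M^2}+16\|\Xh^0-\X^0\|^2\Big),
\]
and the right side does not depend on $\delta$.
\end{proof}

\end{document}
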